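# Joint Knowledge Transfer from Black Boxes That Disagree

Claude

*Autonomous unpublished manuscript*

## Abstract

A black box trained on different features can explain part of a target regression function through unlabeled feature pairs. The remainder has to be learned from labels. With two black boxes, however, the difference between the two remainders can be learned without any label. We determine what this information is worth when one remainder is a function of a few nonlinear indices and the other is a Hölder function of more variables. We obtain the minimax rate for all smoothness levels. It can be polynomially faster than the rate of either black box, and than that of the existing ensemble estimator even with oracle weights. With one index, the rate pairs the smaller dimension with the larger smoothness. With two or more indices this rule can fail, and the exponent contains an explicit additional term. The lower bound uses a map of Whitney–Kaufman type, and the matching upper bound uses Yomdin–Gromov parametrization.

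## 1 Introduction

When an instrument is replaced, several predictors built for its predecessors often remain available. None accepts the new features $X$, but each can be linked to $X$ by unlabeled paired measurements. Kwon and Ham (2026) formalized this problem, whose two-predictor version is the following.

> **Goal:** Estimate $g(x)=\mathbb E[Y\mid X=x]$.
>
> **Given:**
> - Black boxes $\widehat f_Z$ and $\widehat f_W$, with inputs $Z$ and $W$.
> - For each $S\in\{Z,W\}$, a sample $\mathcal D_{A,S}$ of $n_A$ unlabeled pairs $(S,X)$.
> - A sample $\mathcal D_T$ of $n_T$ labeled pairs $(X,Y)$.

Each black box splits $g$ into a transferable component $h_S(X)=\mathbb E[\widehat f_S(S)\mid X]$ and a non-transferable component $\delta_S=g-h_S$. Kwon and Ham fit the two decompositions separately and average the results. Up to a validation cost, their ensemble is as accurate as the better of the two fits.

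We ask whether two black boxes can give a faster *rate* than the better one. The reason to expect so is the identity
$$
\delta_Z-\delta_W=h_W-h_Z=:\Delta. \tag{1}
$$
The disagreement $\Delta$ can be estimated from the unlabeled pairs. Each black box therefore carries information about the component that the other cannot transfer.

We answer the question when $\delta_Z=a\circ u$ depends on $t$ nonlinear indices and $\delta_W$ is an $s$-smooth function of $d>t$ variables. Let the indices $u$ be $\alpha$-smooth, let the link $a$ be $\beta$-smooth, and put $\alpha^*=\alpha(\beta\wedge1)$. With abundant unlabeled pairs, the minimax risk has exact order $n_T^{-2/(2+\gamma)}$ (Theorems 1 and 2), where
$$
\gamma=\max\Big\{\frac{d}{\alpha^*\vee s},\ \frac{t}{\beta\vee s}+\theta\Big\},
\qquad
\theta=\begin{cases}\dfrac{d-t}{\alpha-1}\Big(\dfrac1\beta-\dfrac1s\Big), & t\ge2\text{ and }\beta<s<\alpha^*,\\[2mm] 0,&\text{otherwise.}\end{cases}
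\tag{2}
$$

For example, let $X$ have six coordinates, let the $h_S$ be Lipschitz, and take $(t,\alpha,\beta)=(2,9,1)$ and $(d,s)=(6,3)$. Either black box alone gives $n_T^{-1/2}$. Up to logarithms, the ensemble does no better, however its weights are chosen (Theorem 3). The minimax rate is $n_T^{-2/3}$. Pairing dimension two with smoothness three would suggest $n_T^{-3/4}$, which no estimator attains.

### 1.1 Related literature

The closest work is Kwon and Ham (2026), whose model we use. Their minimax lower bound concerns estimators that use the labels alone, and they do not claim that the ensemble is optimal. Zhou (2026) studies residual correction of one black box that can be evaluated on the target features. Ren et al. (2026) give upper bounds for transfer with compositional offsets, fitting each offset separately.

Other mechanisms are known to make two samples better than either one. Cai and Pu (2024) combine the sample size of one domain with the smoothness of another when the two regressions differ nearly by a polynomial. Xiang, Zhou and Yang (2026) study gains caused by singular designs or by a known operator linking source and target. In our problem the designs coincide and the offsets are unknown and nonparametric. The gain comes from the interaction of two sources.

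Requiring two predictors to agree on unlabeled data is the idea behind co-training and co-regularization (Blum and Mitchell, 1998; Sindhwani, Niyogi and Belkin, 2005). Rosenberg and Bartlett (2007) quantify the resulting reduction in complexity for kernel classes. Our estimator uses this idea, and our contribution is to find the exact reduction for a nonlinear compositional class. Rates under a single compositional constraint are due to Juditsky, Lepski and Tsybakov (2009), Baraud and Birgé (2014) and Schmidt-Hieber (2020). We know of no earlier result containing $\theta$, even for $\Delta=0$.

The geometric tools are borrowed. The upper bound follows Yomdin's (1983) strategy of applying semialgebraic geometry to local Taylor polynomials. It uses the algebraic lemma of Yomdin (1987) and Gromov (1987), in the form given by Binyamini and Novikov (2021). The lower bound adapts the constructions of Whitney (1935) and Kaufman (1979), which show that Sard's theorem fails at low smoothness.

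### 1.2 Organization

Section 2 defines the classes, and Section 3 the estimator. Section 4 gives the risk bounds and compares joint and separate transfer. Section 5 treats more than two black boxes, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2 Transfer learning from two black boxes

### 2.1 Two kinds of non-transferable component

Let $X\in[0,1]^p$. For $b>0$ and $k=\lceil b\rceil-1$, the Hölder norm is
$$
\|f\|_{\mathcal C^b}=\sum_{|j|\le k}\|\partial^jf\|_\infty+\sum_{|j|=k}\sup_{x\ne y}\frac{|\partial^jf(x)-\partial^jf(y)|}{\|x-y\|_\infty^{b-k}}.
$$
Fix integers $1\le t<d\le p$ and numbers $\alpha,\beta,s,K>0$. Define
$$
\begin{aligned}
\mathcal G_Z&=\{a\circ u:\ u:[0,1]^p\to\mathbb R^t,\ \max_i\|u_i\|_{\mathcal C^\alpha}\le K,\ \ a:\mathbb R^t\to\mathbb R,\ \|a\|_{\mathcal C^\beta}\le K\},\\
\mathcal G_W&=\{x\mapsto f(x_J):\ J\subset\{1,\dots,p\},\ |J|=d,\ \|f\|_{\mathcal C^s}\le K\}.
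\end{aligned}
$$
Up to the value of $K$, these are compositional classes of Schmidt-Hieber (2020), with two layers and one layer respectively. The indices $u$ and the set $J$ are unknown. Taken alone, $\mathcal G_S$ has rate $n^{-2/(2+\gamma_S)}$, where
$$
\gamma_Z=\max\{p/\alpha^*,\ t/\beta\},\qquad \gamma_W=d/s.
$$

### 2.2 Quantifying joint transferability

Distances and diameters refer to the supremum norm unless stated otherwise. By (1), the candidates for $\delta_W$ that are compatible with a disagreement $\Delta$, at tolerance $\epsilon$, form the set
$$
\mathcal V_\epsilon(\Delta)=\{v\in\mathcal G_W:\ \operatorname{dist}(v+\Delta,\mathcal G_Z)\le\epsilon\}.
$$
Labels are needed only to choose within this set. Its size is governed by $\gamma$.

**Proposition 1.** *There are constants $A\ge2K$ and $C$, depending only on $(p,d,t,\alpha,\beta,s,K)$, with the following property. For every bounded $\Delta$ and every $\epsilon\in(0,1]$, the set $\mathcal V_\epsilon(\Delta)$ can be partitioned into at most $\exp(C\epsilon^{-\gamma})$ sets of diameter at most $A\epsilon$.*

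No regularity of $\Delta$ is required, so the proposition also applies to an estimate of $\Delta$.

## 3 Estimation

The estimator first learns the disagreement. It then thins a net of $\mathcal G_W$, keeping fine resolution only where the two black boxes can be reconciled. The labels enter in the last step.

> **Algorithm 1: Joint black-box transfer**
>
> **Input:** The three samples, the two black boxes, and a fixed finite $\epsilon$-net $\mathcal F\subset\mathcal G_W$, where $\epsilon=n_T^{-1/(2+\gamma)}$.
>
> **Step 1 (transferable components).** For each $S$, regress $\widehat f_S(S)$ on $X$ over $\mathcal D_{A,S}$ to obtain $\widehat h_S$. Put $\widehat\Delta=\widehat h_W-\widehat h_Z$.
>
> **Step 2 (reconciliation).** For $v\in\mathcal F$, let $D(v)=\epsilon+\operatorname{dist}(v+\widehat\Delta,\mathcal G_Z)$. Scan $\mathcal F$ in increasing order of $D$. Keep $v$ if its distance from every element already kept exceeds $2AD(v)$. Call the resulting set $\widehat{\mathcal F}$.
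>
> **Step 3 (non-transferable component).** Choose $\widehat\delta\in\widehat{\mathcal F}$ to minimize $\sum_{(X_k,Y_k)\in\mathcal D_T}\{Y_k-\widehat h_W(X_k)-\widehat\delta(X_k)\}^2$.
>
> **Output:** $\widehat g_{\rm joint}=\widehat h_W+\widehat\delta$.

Ties are broken by a fixed order. Step 2 does not need to know the accuracy of Step 1.

## 4 Theory

Write $\|\cdot\|_2$ for the norm of $L^2(P_X)$, and $R(\widehat g,g)=\|\widehat g-g\|_2^2$.

### 4.1 Assumptions

**Assumption A.** The three samples are independent and each is i.i.d. They share a fixed law $P_X$, whose density on $[0,1]^p$ is bounded above and away from zero. Each noise $\xi\in\{Y-g(X),\ \widehat f_Z(Z)-h_Z(X),\ \widehat f_W(W)-h_W(X)\}$ satisfies $\mathbb E(e^{\lambda\xi}\mid X)\le e^{\sigma^2\lambda^2/2}$ for all $\lambda\in\mathbb R$.

**Assumption B.** We have $\delta_Z\in\mathcal G_Z$, $\delta_W\in\mathcal G_W$, and $h_Z,h_W\in\mathcal H=\{h:\|h\|_{\mathcal C^\kappa}\le K_h\}$, where $\kappa,K_h>0$.

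**Assumption C.** Each black box takes a negative value and a positive value in $[-\sigma,\sigma]$.

Assumption C is a nondegeneracy condition used only for lower bounds. For fixed black boxes, let $\mathcal P$ be the set of laws satisfying Assumptions A and B. Constants $c,C>0$ do not depend on the sample sizes or on $P\in\mathcal P$.

### 4.2 Prediction risk bounds

**Theorem 1.** *Under Assumptions A and B, for any first-step estimators with $\|\widehat h_S\|_\infty\le K_h$,*
$$
\mathbb ER(\widehat g_{\rm joint},g)\le C\Big\{\sum_{S}\mathbb E\|\widehat h_S-h_S\|_\infty^2+n_T^{-2/(2+\gamma)}\Big\}.
$$
*With piecewise polynomial least squares in Step 1 and $n_A\ge2$, the sum over $S$ is at most $C(\log n_A/n_A)^{2\kappa/(2\kappa+p)}$.*

**Theorem 2.** *Under Assumption C, for all sufficiently large $n_T$ and all $n_A\ge n_T$,*
$$
\inf_{\widehat g}\sup_{P\in\mathcal P}\mathbb ER(\widehat g,g)\ge c\big\{n_A^{-2\kappa/(2\kappa+p)}+n_T^{-2/(2+\gamma)}\big\}.
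$$
*The infimum is over all estimators that use the three samples, both black boxes and $P_X$.*

The labeled terms match up to constants, and the unlabeled terms up to a logarithm. The minimax risk is therefore of exact order $n_T^{-2/(2+\gamma)}$ once $n_A$ exceeds a fixed power of $n_T$.

Without $\theta$, formula (2) would give each layer of $\mathcal G_Z$ the smaller dimension and the larger smoothness offered by the two classes. The term $\theta$ appears because a smooth map can shrink about $r^{-d}$ cubes of side $r$ to size $r^\alpha$ and send them to disjoint places. A rough link can then draw an independent $t$-dimensional pattern on each cube, while $a\circ u$ remains smooth. For this to work, $u$ must travel from one place to the next without crossing any pattern. That is possible in $\mathbb R^t$ for $t\ge2$, but not on a line.

**Remark 1 (Compositional transferable components).** Every compositional Hölder class lies in some class $\mathcal H$, and the labeled term of Theorem 2 is proved with $h_Z=h_W=0$. The order $n_T^{-2/(2+\gamma)}$ thus also holds, for polynomially large $n_A$, when the $h_S$ are compositional as in Kwon and Ham (2026).

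**Remark 2 (Ordinary regression).** Taking $h_S=\widehat h_S=0$ shows that the minimax rate of regression over $\mathcal G_Z\cap\mathcal G_W$ is $n^{-2/(2+\gamma)}$.

### 4.3 When joint transfer helps

Let $\underline\gamma=\min\{\gamma_Z,\gamma_W\}$. We call
$$
\widehat g_{\rm ens}=q(\widehat h_Z+\lambda_Z\widetilde\delta_Z)+(1-q)(\widehat h_W+\lambda_W\widetilde\delta_W)
$$
an *ensemble of separate fits* if $\widehat h_S$ and $\widetilde\delta_S$ are bounded by a fixed constant and computed from $(\mathcal D_{A,S},\mathcal D_T)$, and if $\widetilde\delta_S$ lies in a deterministic class $\mathcal F_S$ whose covering number satisfies
$$
\log N_\infty(n_T^{-1},\mathcal F_S)\le C_0\,n_T^{\gamma_S/(2+\gamma_S)}\log^3n_T. \tag{3}
$$
The weights $q\in[0,1]$ and $\lambda_S\in\{0,1\}$ may depend on all the data and on the true law. Algorithm 2 of Kwon and Ham (2026), with their prescribed networks, is of this form by their Lemma S.7.

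**Theorem 3.** *Suppose Assumption C holds and $\kappa\le\min\{\alpha^*,\beta,s\}$. For all sufficiently large $n_T$ and all $n_A$:*

*(i) every estimator based on $(\mathcal D_{A,S},\mathcal D_T)$ for a single $S$ has worst-case risk at least $c\,n_T^{-2/(2+\gamma_S)}$;*

*(ii) every ensemble of separate fits satisfies*
$$
\sup_{P\in\mathcal P}\mathbb E\Big\{R(\widehat g_{\rm ens},g)+\sum_SR(\widehat h_S,h_S)\Big\}\ge c\,n_T^{-2/(2+\underline\gamma)}(\log n_T)^{-6/\underline\gamma}.
$$

*Moreover, $\gamma<\underline\gamma$ whenever*
$$
\beta<s<\alpha^*\quad\text{and}\quad t/\beta>d/\alpha^*. \tag{4}
$$
*When $d=p$, condition (4) is also necessary.*

The condition on $\kappa$ allows the transferable components to be at least as rough as the non-transferable ones. The first-step errors in (ii) are negligible when the unlabeled samples are large. Condition (4) says that the link is rougher than $\delta_W$ while the indices are sufficiently smooth. In this regime, joint transfer improves on the ensemble by a power of $n_T$.

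## 5 Extension to more black boxes

Consider black boxes $0,1,\dots,L$, with $L$ fixed. Let $\mathcal G_0=\mathcal G_Z$. For $\ell\ge1$, let $\mathcal G_\ell$ be the class $\mathcal G_W$ with parameters $(d_\ell,s_\ell)$, where $t<d_\ell\le p$. Number them so that $s_1=\max_\ell s_\ell$. Run Algorithm 1 with black box 1 in the role of $W$, with $A+8$ in place of $A$, and with
$$
D(v)=\epsilon+\max_{\ell}\operatorname{dist}(v+\widehat h_1-\widehat h_\ell,\mathcal G_\ell).
$$

**Theorem 4.** *Impose Assumptions A–C on every black box, with $\delta_\ell\in\mathcal G_\ell$. Then Theorems 1 and 2 hold with $d=\min_{\ell\ge1}d_\ell$ and $s=\max_{\ell\ge1}s_\ell$ in (2).*

A black box can thus be valuable even when it is poor on its own. In the example of Section 1, add a third black box whose remainder has dimension $3$ and smoothness $1/10$. This remainder has a larger dimension and a lower smoothness than the link of $\delta_Z$, and its own rate is $n_T^{-1/16}$. Yet it improves the minimax rate from $n_T^{-2/3}$ to $n_T^{-8/11}$.

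## 6 Discussion

Whether a component is transferable depends on which other black boxes are available. Their disagreement is free of labeling cost, and using it can change the minimax exponent.

Our results are information-theoretic. Algorithm 1 needs the class parameters and searches an exponentially large net, and we have not shown that a trained network attains its rate. For a deeper compositional class in place of $\mathcal G_W$, Theorem 1 gives an upper bound through any Hölder ball containing that class. The exact exponent for two arbitrary compositional classes remains open.

# Supplementary Material

## S1 Notation and standard facts

Put $\beta'=\beta\wedge1$. A function with bounded $\mathcal C^\beta$ norm is $\beta'$-Hölder. Cubes have sides parallel to the axes. We use four standard facts.

**(F1)** A $\mathcal C^b$ ball on a fixed $k$-dimensional cube has $\log N_\infty(\eta)\le C\eta^{-k/b}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

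**(F2)** If $\ell\le1$ and $\|\partial^jf\|_\infty\le B\ell^{-|j|}$ for all $|j|\le\lceil b\rceil$, then $\|f\|_{\mathcal C^b}\le CB\ell^{-b}$. To see this, use the mean value theorem at distances below $\ell$ and the supremum bound at larger distances.

**(F3)** On a cube $B$ of side $\rho$, let $\Gamma_B$ be the regular grid with $\lceil s\rceil+1$ points per side. Then $\sup_B|f|\le C\max_{\Gamma_B}|f|+C\rho^s\|f\|_{\mathcal C^s}$. This follows from Taylor's theorem and the equivalence of norms on polynomials of degree less than $s$.

**(F4)** With a bounded regression function $g$ and conditionally sub-Gaussian noise, least squares from $n$ observations over $N$ uniformly bounded functions $f_i$ has risk at most $C\{\min_i\|f_i-g\|_2^2+\log(N\vee3)/n\}$ (Kwon and Ham, 2026, Proposition S.1).

We also use the following form of the algebraic lemma, rescaled from the unit cube.

**Theorem S.1** (Binyamini and Novikov, 2021, Theorem 2). *Let $\mathcal A\subset\mathbb R^N$ be bounded and semialgebraic, and let $k\ge1$. Then $\mathcal A$ is the union of the images of finitely many $C^k$ maps $\phi$ with bounded derivatives up to order $k$. Each $\phi$ is defined on a product of $N$ factors equal to $(0,1)$ or $\{0\}$. Its $i$th coordinate depends only on the first $i$ variables and is strictly increasing in the $i$th.*

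## S2 Proofs of the upper bounds

The following two lemmas are proved in Section S5. The first says that every function of $u$ is controlled by its values on a small set depending only on $u$.

**Lemma S.1.** *Let $\alpha>1$ and $0<\rho\le r\le1$. Let $u:[0,1]^d\to\mathbb R^t$ satisfy $\max_i\|u_i\|_{\mathcal C^\alpha}\le K$. There is a union $E\subset[0,1]^d$ of at most $Cr^{-(d-t)}\rho^{-t}$ cubes of side $\rho$ such that, for every $a$ with $\|a\|_{\mathcal C^\beta}\le2K$,*
$$
\|a\circ u\|_\infty\le C\Big\{\sup_E|a\circ u|+(r^{\alpha-1}\rho)^\beta+\rho^{\alpha^*}\Big\}.
$$
*If $t=1$, then $C/\rho$ cubes suffice. The constant $C$ does not depend on $u$, $r$ or $\rho$.*

**Lemma S.2.** *Divide $[0,1]^p$ into $m^p$ equal cubes, where $m=\lceil(n_A/\log n_A)^{1/(2\kappa+p)}\rceil$. On each cube, fit a polynomial of degree less than $\kappa$ by least squares and truncate it at $\pm K_h$. Under Assumptions A and B, the resulting estimator satisfies $\mathbb E\|\widehat h_S-h_S\|_\infty^2\le C(\log n_A/n_A)^{2\kappa/(2\kappa+p)}$.*

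**Proof of Proposition 1.** Split $\mathcal V_\epsilon(\Delta)$ according to the $\binom pd$ choices of $J$. For fixed $J$, restrict all functions to the face $\{x:x_i=0\text{ for }i\notin J\}$. This preserves distances between functions of $x_J$ and does not increase Hölder norms. We may therefore assume $p=d$.

For $\eta\in(0,1]$, (F1) gives an $\eta^{1/\beta'}$-net $\mathcal U_\eta$ of the admissible maps $u$, consisting of admissible maps, with $\log|\mathcal U_\eta|\le C\eta^{-d/\alpha^*}$. Replacing $u$ by its nearest net point changes $a\circ u$ by at most $C\eta$.

If $s\ge\alpha^*$, then $\gamma=d/s$, and it suffices to apply (F1) to $\mathcal G_W$. If $s<\alpha^*$ and $s\le\beta$, then $\gamma=\max\{d/\alpha^*,t/\beta\}$. In that case $\mathcal U_\epsilon$ and an $\epsilon$-net of the links on $[-K,K]^t$ give a $C\epsilon$-net of $\mathcal G_Z$, and hence of $\mathcal V_\epsilon(\Delta)+\Delta$, of the required size.

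It remains to treat $\beta<s<\alpha^*$, which forces $\alpha>1$. We prove the following for a suitable $A$.

*Claim. For $\eta\in(0,1]$, every subset of $\mathcal V_\eta(\Delta)$ of diameter at most $2A\eta$ can be split into at most $\exp(C\eta^{-\gamma})$ sets of diameter at most $A\eta$.*

Assign to each $v$ a map $u\in\mathcal U_\eta$ and a link $a_v$ such that $\|v+\Delta-a_v\circ u\|_\infty\le C\eta$. First split according to $u$. If $v$ and $v'$ share the same $u$, then $\Delta$ cancels:
$$
\|(v-v')-(a_v-a_{v'})\circ u\|_\infty\le C\eta. \tag{S.1}
$$
Set
$$
\rho=\eta^{1/s},\qquad r=\eta^{(1/\beta-1/s)/(\alpha-1)}. \tag{S.2}
$$
Since $\beta<s<\alpha\beta$, we have $\rho\le r\le1$. Also $(r^{\alpha-1}\rho)^\beta=\eta$ and $\rho^{\alpha^*}\le\eta$. The set $E$ of Lemma S.1 consists of at most $C\eta^{-t/s-\theta}$ cubes, both for $t=1$ and for $t\ge2$.

Let $\Gamma_u$ be the union of the grids of these cubes. Combining Lemma S.1 and (S.1) with (F3), applied to $v-v'$, gives
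$$
\|v-v'\|_\infty\le C_1\Big\{\max_{\Gamma_u}|v-v'|+\eta\Big\},
$$
where $C_1$ does not depend on $A$. Take $A\ge\max\{2C_1,2K\}$, and split further according to the vector $(\lfloor v(x)/\eta\rfloor)_{x\in\Gamma_u}$. On a set of diameter at most $2A\eta$, this vector takes at most $(2A+2)^{|\Gamma_u|}$ values. Each resulting piece has diameter at most $2C_1\eta\le A\eta$. This proves the claim.

Finally, choose $j_0$ with $2^{j_0}\epsilon\in(1/2,1]$. The diameter of $\mathcal V_\epsilon(\Delta)$ is at most $2K\le2A2^{j_0}\epsilon$, and $\mathcal V_\epsilon(\Delta)\subset\mathcal V_\eta(\Delta)$ for $\eta\ge\epsilon$. Apply the claim successively with $\eta=2^j\epsilon$ for $j=j_0,\dots,0$. The logarithm of the number of pieces is at most $C\sum_{j\ge0}(2^j\epsilon)^{-\gamma}\le C\epsilon^{-\gamma}$. ∎

**Proof of Theorem 1.** Condition on the unlabeled samples, which determine $\widehat{\mathcal F}$.

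We first bound its size. If $D(v)\ge1/2$, then $2AD(v)\ge2K$, so $v$ is kept only if it is scanned first. Now fix $j\ge0$ with $2^j\epsilon<1/2$. The kept elements with $2^j\epsilon\le D(v)<2^{j+1}\epsilon$ lie in $\mathcal V_{2^{j+1}\epsilon}(\widehat\Delta)$ and are more than $A2^{j+1}\epsilon$ apart. By Proposition 1, there are at most $\exp(C\epsilon^{-\gamma})$ of them. There are $O(\log(2/\epsilon))$ such $j$, so $\log|\widehat{\mathcal F}|\le C\epsilon^{-\gamma}$.

Next put $e_A=\sum_S\|\widehat h_S-h_S\|_\infty$, and choose $v_0\in\mathcal F$ within $\epsilon$ of $\delta_W$. Since $\delta_W+\Delta=\delta_Z\in\mathcal G_Z$, we have $D(v_0)\le2\epsilon+e_A$. Whether or not $v_0$ is kept, some $v\in\widehat{\mathcal F}$ lies within $2AD(v_0)$ of it. Hence $\|\widehat h_W+v-g\|_\infty\le C(\epsilon+e_A)$.

By (F4), the conditional risk is at most $C(e_A^2+\epsilon^2+\epsilon^{-\gamma}/n_T)$. The last two terms both equal $n_T^{-2/(2+\gamma)}$. Take expectations and apply Lemma S.2. ∎

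## S3 Proofs of the lower bounds

Say that a class $\mathcal G$ *contains bumps of exponent $\gamma'$* if there is $c>0$ with the following property. For every sufficiently small $\epsilon$, there are $M\ge c\epsilon^{-\gamma'}$ functions $\psi_j:[0,1]^p\to[0,1]$, no two nonzero at the same point, such that $\int\psi_j^2\,dx\ge c/M$ and
$$
f_\omega=\epsilon\sum_{j=1}^M\omega_j\psi_j\in\mathcal G\qquad\text{for all }\omega\in\{-1,1\}^M.
$$
Writing $\operatorname{Ham}$ for Hamming distance, we then have
$$
c\,\epsilon^2\operatorname{Ham}(\omega,\omega')/M\le\|f_\omega-f_{\omega'}\|_2^2\le4\epsilon^2. \tag{S.3}
$$

**Lemma S.3.** *The class $\mathcal G_Z\cap\mathcal G_W$ contains bumps of exponent $\gamma$, and $\mathcal H$ contains bumps of exponent $p/\kappa$. If $\kappa\le\min\{\alpha^*,\beta,s\}$, then $\mathcal G_S\cap\mathcal H$ contains bumps of exponent $\gamma_S$ for each $S$.*

The proof is in Section S5. Given $g$ and uniformly small $h_Z,h_W$, we realize them by the following law. Let $Y\mid X\sim N(g(X),\sigma^2)$. Let $S\mid X$ be supported on the two inputs provided by Assumption C, with probabilities chosen so that $\mathbb E[\widehat f_S(S)\mid X]=h_S(X)$. Take $Y,Z,W$ conditionally independent given $X$.

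Hoeffding's lemma gives Assumption A. The two probabilities are affine in $h_S(X)$ and bounded away from zero. Consequently, changing $h_S$ or $g$ by at most $2\epsilon$ costs at most $C\epsilon^2$ in Kullback–Leibler divergence per affected observation.

**Proof of Theorem 2.** Consider bumps of exponent $\gamma'$ with $g=f_\omega$. Suppose that only $n$ of the observations have a law depending on $\omega$. The Varshamov–Gilbert lemma gives at least $2^{M/8}$ sign vectors at mutual Hamming distance at least $M/8$. By (S.3), the corresponding functions are $c\epsilon$-separated in $L^2(P_X)$.

Take $\epsilon=c_0n^{-1/(2+\gamma')}$. The pairwise divergences are at most $Cn\epsilon^2\le Cc_0^{2+\gamma'}M$. For small $c_0$, Fano's inequality (Tsybakov, 2009, Lemma 2.9 and Theorem 2.5) gives
$$
\inf_{\widehat g}\max_\omega\mathbb ER(\widehat g,f_\omega)\ge c\,n^{-2/(2+\gamma')}. \tag{S.4}
$$

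For the labeled term, take $h_Z=h_W=0$ and $\delta_Z=\delta_W=f_\omega\in\mathcal G_Z\cap\mathcal G_W$. Then $n=n_T$ and $\gamma'=\gamma$. For the unlabeled term, take $\delta_Z=\delta_W=0$ and $h_Z=h_W=f_\omega\in\mathcal H$. Then $n=2n_A+n_T\le3n_A$ and $\gamma'=p/\kappa$. ∎

**Proof of Theorem 3.** For (i) with $S=Z$, take $h_Z=\delta_W=0$ and $g=\delta_Z=h_W=f_\omega\in\mathcal G_Z\cap\mathcal H$. Of the samples used by the estimator, only $\mathcal D_T$ depends on $\omega$, so (S.4) applies. The case $S=W$ is symmetric.

For (ii), put $H_S=n_T^{\gamma_S/(2+\gamma_S)}\log^3n_T$ and $\epsilon_S=(C_2H_S)^{-1/\gamma_S}$, where $C_2$ is a large constant. Lemma S.3 supplies $M_S\ge cC_2H_S$ bumps in $\mathcal G_S\cap\mathcal H$ at scale $\epsilon_S$. Draw independent uniform sign vectors $\omega^Z,\omega^W$, and set
$$
g=0,\qquad h_S=-\delta_S=f_{\omega^S}.
$$

By (S.3), for a small constant $c_3$, any two members of the family in one $L^2(P_X)$ ball of radius $c_3\epsilon_S$ have Hamming distance at most $M_S/4$. Hoeffding's inequality therefore gives, for every fixed $F$,
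$$
\mathbb P(\|h_S-F\|_2\le c_3\epsilon_S)\le e^{-M_S/8}. \tag{S.5}
$$

Define the random set
$$
\mathcal T_Z=\{-\lambda v-y(\widehat h_W+\lambda'\widetilde\delta_W):\ v\in\mathcal F_Z,\ y\in[0,1],\ \lambda,\lambda'\in\{0,1\}\}.
$$
It is determined by $(\mathcal D_{A,W},\mathcal D_T)$, which is independent of $\omega^Z$ because $g=0$. By (3), it has a $C/n_T$-net with at most $Cn_Te^{C_0H_Z}$ elements, and $1/n_T=o(\epsilon_Z)$. For large $C_2$, a union bound in (S.5) shows that, with probability at least $3/4$, the $L^2(P_X)$ distance from $h_Z$ to $\mathcal T_Z$ is at least $c_3\epsilon_Z/2$. The same holds with $Z$ and $W$ exchanged, so both events hold with probability at least $1/2$.

If $q\ge1/2$, then $\widehat g_{\rm ens}-q(\widehat h_Z-h_Z)=q(h_Z-F)$ for some $F\in\mathcal T_Z$. A symmetric identity holds if $q<1/2$. On the two events, whatever the weights,
$$
\|\widehat g_{\rm ens}-g\|_2+\max_S\|\widehat h_S-h_S\|_2\ge\frac{c_3}{4}\min_S\epsilon_S.
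$$
Squaring and averaging over the signs proves (ii).

Finally, assume (4). Then $\alpha\beta\ge\alpha^*>d\beta/t$, so $\alpha>d/t$, and this gives $t/s+\theta<t/\beta$. The inequality $s<\alpha\beta$ gives $t/s+\theta<d/s$. Also $d/\alpha^*<\min\{t/\beta,d/s\}$. Thus $\gamma<\underline\gamma$.

Conversely, let $d=p$ and suppose (4) fails. If $s\ge\alpha^*$, then $\gamma=\gamma_W$. If $s<\alpha^*$, then $s\le\beta$ or $t/\beta\le d/\alpha^*$, and in either case $\gamma\ge\gamma_Z$. ∎

## S4 Proof for Section 5

**Proof of Theorem 4.** For bounded functions $\Delta_\ell$, consider the $v\in\mathcal G_1$ with $\operatorname{dist}(v+\Delta_\ell,\mathcal G_\ell)\le\epsilon$ for every $\ell$. Choose $\ell'$ with $d_{\ell'}=d$. Group these $v$ according to a set $J$ of size $d$ such that $v+\Delta_{\ell'}$ is within $2\epsilon$ of a function of $x_J$.

Within one group, $v-v'$ is within $4\epsilon$ of a function of $x_J$. Hence $\|v-v'\|_\infty$ exceeds the supremum of $|v-v'|$ on the face $\{x:x_i=0\text{ for }i\notin J\}$ by at most $8\epsilon$. On this face, Proposition 1 applies with $p=d$, smoothness $s$ and disagreement $\Delta_0$. Its conclusion thus holds for the present set with $A+8$ in place of $A$. The proof of Theorem 1 then applies unchanged.

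The bumps of exponent $\gamma$ constructed in Section S5 depend only on $x_1,\dots,x_d$, and their $\mathcal C^s$ norms are bounded through (F2). After their height is reduced by a constant factor, they belong to every $\mathcal G_\ell$. The proof of Theorem 2 applies with $(L+2)n_A$ in place of $3n_A$. ∎

## S5 Proofs of auxiliary results

### Proof of Lemma S.1

Suppose first that $t=1$. By the intermediate value theorem, $u$ takes all its values on the segment joining a minimizer to a maximizer. Cover that segment by $C/\rho$ cubes.

For general $t$, cover $[0,1]^d$ by at most $Cr^{-d}$ subcubes $Q=x_Q+r[0,1]^d$. It suffices to control $a\circ u$ on one such $Q$ using $C(r/\rho)^t$ cubes of side $\rho$. Put $k=\lceil\alpha\rceil-1$.

**Step 1: parametrize a polynomial model of $u$.** By Taylor's theorem,
$$
u(x_Q+r\xi)=P(\xi)+r^\alpha e(\xi),\qquad\xi\in[0,1]^d,
$$
where $P$ is a polynomial map of degree at most $k$. The coefficients of $P$ and the norms $\|e_i\|_{\mathcal C^\alpha}$ are bounded by a constant $C_3$.

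Consider the set of all tuples $(P',\lambda,z,\xi,y)$, with coordinates in this order, such that
$$
z=P'(\xi)+\lambda y,\qquad\lambda\in[0,1],\quad\xi\in[0,1]^d,\quad y\in[-C_3,C_3]^t.
$$
Here $P'$ ranges over polynomial maps of degree at most $k$ with coefficients bounded by $C_3$. This is a single bounded semialgebraic set, independent of $u$, $Q$, $r$ and $\rho$.

Apply Theorem S.1 with order $k+1$, and restrict to the fiber $(P',\lambda)=(P,r^\alpha)$. By strict monotonicity, this fixes the initial variables of every chart that meets the fiber. Replace each remaining factor $\{0\}$ by a dummy variable in $(0,1)$. The fiber is then the union of the images of at most $C$ charts
$$
(\tau,\mu)\mapsto\big(z(\tau),\,\xi(\tau,\mu),\,y(\tau,\mu)\big),\qquad\tau\in(0,1)^t,\quad\mu\in(0,1)^{d+t},
$$
whose derivatives up to order $k+1$ are bounded by $C$. The essential point is that $z$ depends on $\tau$ alone.

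In each chart, put
$$
x(\tau,\mu)=x_Q+r\xi(\tau,\mu),\qquad w(\tau,\mu)=r^\alpha\{e(\xi(\tau,\mu))-y(\tau,\mu)\}.
$$
The defining equation and the chain rule give
$$
u(x(\tau,\mu))=z(\tau)+w(\tau,\mu),\qquad\max_i\|w_i(\cdot,\mu)\|_{\mathcal C^\alpha}\le Cr^\alpha. \tag{S.6}
$$
For every $\xi$, the point $(u(x_Q+r\xi),\xi,e(\xi))$ lies in the fiber. Thus every point of $Q$ equals $x(\tau,\mu)$, in some chart, for some $(\tau,\mu)$ with $w(\tau,\mu)=0$.

**Step 2: reduce to a space of bounded dimension.** Fix a chart, and divide $(0,1)^t$ into $\lceil r/\rho\rceil^t$ equal cubes. For one such cube $T$, let
$$
\Sigma_T=\{\mu:\ w(\tau,\mu)=0\text{ for some }\tau\in T\}.
$$
Discard $T$ if this set is empty. For $\mu\in\Sigma_T$, let $\Pi_\mu$ be the Taylor polynomial of degree $k$ of $w(\cdot,\mu)$ at the center of $T$. Since $\alpha>1$, (S.6) gives, on $T$,
$$
|w(\cdot,\mu)|\le Cr^{\alpha-1}\rho,\qquad|w(\cdot,\mu)-\Pi_\mu|\le C\rho^\alpha,\qquad|\Pi_\mu|\le Cr^{\alpha-1}\rho.
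$$
Put $\eta_0=(r^{\alpha-1}\rho)^\beta+\rho^{\alpha^*}$. Replace $w$ by $\Pi_\mu$ in (S.6), and expand $a$ around $z(\tau)$. For $\tau\in T$ and $\mu\in\Sigma_T$, this yields
$$
\Big|(a\circ u)(x(\tau,\mu))-\sum_{|j|<\beta}\frac{\partial^ja(z(\tau))}{j!}\,\Pi_\mu(\tau)^j\Big|\le C\eta_0. \tag{S.7}
$$
For fixed $\tau$, the sum is a linear function of the tuple of polynomials $V_\mu=(\Pi_\mu^j)_{|j|<\beta}$. These tuples do not depend on $a$. They form a bounded subset of a vector space whose dimension depends only on $(t,\alpha,\beta)$.

**Step 3: select representatives.** We use a barycentric spanner (Awerbuch and Kleinberg, 2008). From $\{V_\mu:\mu\in\Sigma_T\}$, choose a basis $V_{\mu_1},\dots,V_{\mu_I}$ of its span whose absolute determinant is at least half the supremum over such bases. Then $I\le C$. By Cramer's rule, every $V_\mu$ equals $\sum_ib_iV_{\mu_i}$ with $|b_i|\le2$.

Applying (S.7) to $\mu$ and to each $\mu_i$, at the same $\tau$, gives
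$$
|(a\circ u)(x(\tau,\mu))|\le2\sum_{i=1}^I|(a\circ u)(x(\tau,\mu_i))|+C\eta_0,\qquad\tau\in T,\ \mu\in\Sigma_T.
$$
Each set $x(T,\mu_i)$ has diameter at most $C\rho$, so at most $C$ cubes of side $\rho$ cover it. Collect these cubes over all charts, all $T$ and all $i$. There are at most $C(r/\rho)^t$ of them. By the last sentence of Step 1, the displayed inequality bounds $a\circ u$ at every point of $Q$. ∎

### Proof of Lemma S.2

Write $n=n_A$. For a cell $Q$, let $\varphi_Q$ be the vector of monomials of degree less than $\kappa$ in the rescaled coordinates of $Q$, extended by zero. Put $G_Q=(m^p/n)\sum_i\varphi_Q(X_i)\varphi_Q(X_i)^\top$.

The density bounds place the eigenvalues of $\mathbb EG_Q$ in a fixed compact subset of $(0,\infty)$. By Bernstein's inequality applied entrywise, the same is true of all the $G_Q$, outside an event of probability at most $Cm^pe^{-cn/m^p}\le C/n$. By truncation, that event contributes at most $C/n$ to the expected squared error.

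Condition on a design outside this event. On each cell, the fitted coefficients differ from the Taylor coefficients of $h_S$ by a bias of order $m^{-\kappa}$ plus a vector of sub-Gaussian variables with variance proxy $Cm^p/n$. Taking the maximum over cells bounds the expected squared supremum error by $C(m^{-2\kappa}+m^p\log n/n)$. The choice of $m$ gives the result. ∎

### Proof of Lemma S.3

Let $\Psi_k(y)=\prod_{i\le k}\exp[-1/\{y_i(1-y_i)\}]$ on $(0,1)^k$, and $\Psi_k=0$ elsewhere. Every positive power of $\Psi_k$ is smooth. Below, $c_1$ is a small constant, and $c_2$ is chosen small after $c_1$.

**Step 1: grid bumps.** For $k\le p$ and $b>0$, put $m=\lfloor\epsilon^{-1/b}\rfloor$. Let the $\psi_j$ be copies of $c_2\Psi_k$, rescaled to the $m^k$ cells of the regular grid in $x_1,\dots,x_k$. Call this family $B(k,b)$. It has exponent $k/b$.

By (F2), $\|f_\omega\|_{\mathcal C^{b'}}\le Cc_2$ for each fixed $b'\le b$. Hence $f_\omega\in\mathcal H$ if $b\ge\kappa$, and $f_\omega\in\mathcal G_W$ if $k\le d$ and $b\ge s$. Moreover, $f_\omega\in\mathcal G_Z$ in two cases.

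- If $k=t$ and $b\ge\beta$, take $u(x)=c_1(x_1,\dots,x_t)$ and $a(z)=f_\omega(z/c_1)$.
- If $b\ge\alpha^*$, take $u_1=(\epsilon/c_1)^{1/\beta'}\sum_j\omega_j\psi_j^{1/\beta'}$ and $u_i=0$ for $i>1$. Let $a(z)=c_1\operatorname{sign}(z_1)|z_1|^{\beta'}$ on $[-K,K]^t$, smoothly cut off outside. Since $\epsilon^{1/\beta'}m^\alpha\le1$, (F2) gives $\|u_1\|_{\mathcal C^\alpha}\le K$.

The families $B(p,\kappa)$, $B(d,s)$, $B(p,\alpha^*)$ and $B(t,\beta)$ prove the assertions involving $\mathcal H$. The families $B(d,\alpha^*\vee s)$ and $B(t,\beta\vee s)$ lie in $\mathcal G_Z\cap\mathcal G_W$, and they settle the case $\theta=0$.

Suppose now that $t\ge2$ and $\beta<s<\alpha^*$. The affine function $y\mapsto ty+\frac{d-t}{\alpha-1}(\frac1\beta-y)$ has slope $(t\alpha-d)/(\alpha-1)$. It equals $d/(\alpha\beta)$ at $y=1/(\alpha\beta)<1/s$. If $\alpha\le d/t$, it follows that $t/s+\theta\le d/(\alpha\beta)\le d/\alpha^*$, and the grid bumps again suffice.

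It remains to construct bumps of exponent $t/s+\theta$ when $\alpha>d/t$. Define $\rho$ and $r$ by (S.2) with $\eta=\epsilon$, and fix $\vartheta\in(d/(t\alpha),1)$.

**Step 2: a tree of cubes.** Put
$$
\ell_0=r,\qquad\ell'_k=2^{\vartheta k}r,\qquad\ell_{k+1}=2(\ell_k+2\ell'_k).
$$
Since $\vartheta<1$, we have $2^kr\le\ell_k\le C2^kr$. Let $N$ be the largest index with $\ell_N\le1$, so that $2^N\asymp1/r$.

The root is the cube $[0,\ell_N]^d$, at level $N$. Bisect each cube of level $k+1$ into $2^d$ cubes $Q^+$ of side $\ell_k+2\ell'_k$. Its children, at level $k$, are the concentric cubes $Q\subset Q^+$ of side $\ell_k$. Label them by $(\iota_0,\dots,\iota_{d-1})\in\{0,1\}^d$. There are $2^{dN}\asymp r^{-d}$ leaves, each of the form $Q=x_Q+r[0,1]^d$.

To a cube $Q$ of level $k<N$ with label $\iota$, attach the vector
$$
\mathbf b_Q=\sum_{i=0}^{d-1}\iota_i\,2^{\lfloor(dk+i)/t\rfloor}\,\mathbf e_{1+((dk+i)\bmod t)}\in\mathbb Z^t,\qquad|\mathbf b_Q|\le C2^{dk/t},
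$$
where the $\mathbf e_i$ are the coordinate vectors. For a leaf $Q$, let $\nu_Q$ be the sum of $\mathbf b_{Q'}$ over the non-root cubes $Q'\supseteq Q$ of the tree. The $dN$ label bits occupy distinct binary digits of the coordinates of $\nu_Q$. Distinct leaves therefore have distinct $\nu_Q$.

**Step 3: the index map.** For each cube $Q$ of level $k<N$, choose a smooth $\chi_Q:\mathbb R^d\to[0,1]$ that equals one on $Q$, is supported in the interior of $Q^+$, and satisfies $|\partial^j\chi_Q|\le C_j(\ell'_k)^{-|j|}$. Fix a smooth function $\zeta$ equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. Define $\Lambda:\mathbb R^d\to\mathbb R^t$ by
$$
\Lambda_i(x)=\sum_Q(\mathbf b_Q)_i\,\zeta\big(t\chi_Q(x)-i+1\big),\qquad i=1,\dots,t.
$$
On a leaf $Q$ we have $\Lambda=\nu_Q$.

The sets $\{0<\chi_Q<1\}$ are pairwise disjoint. Indeed, cutoffs of one level have disjoint supports, and on the support of $\chi_Q$ every cutoff of higher level equals zero or one. Also, for any value of $\chi_Q(x)$, at most one $i$ has $t\chi_Q(x)-i+1\in(0,1)$. Hence
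$$
\text{at every }x,\text{ at most one coordinate of }\Lambda(x)\text{ is not an integer.} \tag{S.8}
$$
Applying (F2) to each level and using $\vartheta\alpha>d/t$, we obtain
$$
\|\Lambda_i\|_{\mathcal C^\alpha}\le C\sum_{k\ge0}2^{dk/t}(2^{\vartheta k}r)^{-\alpha}\le Cr^{-\alpha}.
$$

Choose a smooth $\chi:\mathbb R^d\to[0,1]$, supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. Put $\pi(y)=\chi(y)(y_1,\dots,y_t)\in[0,1]^t$, and define
$$
U(x)=\Lambda(x)+\sum_{\text{leaves }Q}\pi\Big(\frac{x-x_Q}{r}\Big),\qquad u=c_1r^\alpha U.
$$
By (F2) and the preceding bound, $\|u_i\|_{\mathcal C^\alpha}\le Cc_1\le K$.

**Step 4: the link and the bumps.** Put $m=\lfloor r/\rho\rfloor\ge1$. Let $\varphi_1,\dots,\varphi_{m^t}$ be copies of $\Psi_t$, rescaled to the cells of the regular grid on $[1/4,3/4]^t$. For leaves $Q$, define
$$
\psi_{Qj}(x)=c_2\,\varphi_j\Big(\pi\Big(\frac{x-x_Q}{r}\Big)\Big),\qquad
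a_\omega(z)=c_2\epsilon\sum_{Q,j}\omega_{Qj}\,\varphi_j\Big(\frac{z}{c_1r^\alpha}-\nu_Q\Big).
$$

We check that $a_\omega\circ u$ equals $f_\omega=\epsilon\sum_{Q,j}\omega_{Qj}\psi_{Qj}$. On a leaf $Q$, we have $U-\nu_Q=\pi((x-x_Q)/r)\in[0,1]^t$. The codes $\nu_{Q'}$ are distinct integer vectors, so only the terms indexed by $Q$ contribute, and the identity holds there. Outside the leaves, $U=\Lambda$. By (S.8) and $t\ge2$, some coordinate of $U$ is then an integer, so both sides vanish.

The terms of $a_\omega$ are nonzero on disjoint sets. Their derivatives of order $i$ are bounded by
$$
Cc_2\epsilon(m/r^\alpha)^i\le Cc_2\epsilon(r^{\alpha-1}\rho)^{-i}=Cc_2\epsilon\cdot\epsilon^{-i/\beta}.
$$
Thus $\|a_\omega\|_{\mathcal C^\beta}\le K$ by (F2), and $f_\omega\in\mathcal G_Z$.

The $\psi_{Qj}$ are also nonzero on disjoint sets. By the chain rule, their derivatives of order $i$ are bounded by $Cc_2(m/r)^i\le Cc_2\rho^{-i}$. Thus $\|f_\omega\|_{\mathcal C^s}\le Cc_2\epsilon\rho^{-s}\le K$, and $f_\omega\in\mathcal G_W$.

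The number of bumps is
$$
M=2^{dN}m^t\asymp r^{-(d-t)}\rho^{-t}=\epsilon^{-t/s-\theta}.
$$
On $[1/4,3/4]^d$ the map $\pi$ is a coordinate projection, so $\int\psi_{Qj}^2\,dx\ge cr^dm^{-t}\ge c/M$. These are bumps of exponent $t/s+\theta$. Together with $B(d,\alpha^*)$, they give exponent $\gamma$. ∎

## References

- Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74.
- Baraud, Y. and Birgé, L. (2014). Estimating composite functions by model selection. *Ann. Inst. Henri Poincaré Probab. Stat.* 50.
- Binyamini, G. and Novikov, D. (2021). The Yomdin–Gromov algebraic lemma revisited. *Arnold Math. J.* 7. arXiv:2009.02082.
- Blum, A. and Mitchell, T. (1998). Combining labeled and unlabeled data with co-training. *COLT*.
- Cai, T. T. and Pu, H. (2024). Transfer learning for nonparametric regression: non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272.
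- Gromov, M. (1987). Entropy, homology and semialgebraic geometry. *Astérisque* 145–146.
- Juditsky, A., Lepski, O. and Tsybakov, A. (2009). Nonparametric estimation of composite functions. *Ann. Statist.* 37.
- Kaufman, R. (1979). A singular map of a cube onto a square. *J. Differential Geom.* 14.
- Kwon, O.-R. and Ham, D. (2026). Black-box knowledge transfer across distinct feature sets. arXiv:2608.12403.
- Ren, J., Madrid Padilla, C. M., Chen, Y. and Madrid Padilla, O. H. (2026). Transfer learning in nonparametric regression with deep ReLU networks. arXiv:2608.20255.
- Rosenberg, D. and Bartlett, P. (2007). The Rademacher complexity of co-regularized kernel classes. *AISTATS*.
- Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.
- Sindhwani, V., Niyogi, P. and Belkin, M. (2005). A co-regularization approach to semi-supervised learning with multiple views. *ICML Workshop on Learning with Multiple Views*.
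- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Whitney, H. (1935). A function not constant on a connected set of critical points. *Duke Math. J.* 1.
- Xiang, P., Zhou, L. and Yang, Y. (2026). Synergistic learning in domain adaptation with a known link: a minimax understanding. arXiv:2610.15576.
- Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264.
- Yomdin, Y. (1987). $C^k$-resolution of semialgebraic mappings. *Israel J. Math.* 57.
- Zhou, Y. (2026). Black-box assisted regression: phase transitions and minimax optimality. arXiv:2606.25743.
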